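\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\F}{\hat{L}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\renewcommand{\phi}{\varphi}
\newcommand{\bM}{\mathsf{Model}}
\newcommand{\bG}{\mathsf{Gradient}}
\newcommand{\bR}{\mathsf{Residual}}

\title{Subtract the Subproblems:\\
A Simpler Proof of Convergence for Optimization with a Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}

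\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Woodworth, Mishchenko, and Bach
on \textsc{ProxyProx}, a method that minimizes a strongly convex objective by
combining stochastic gradients with inexact proximal steps on a cheaper proxy.
Consecutive subproblems of the method differ by an affine function. Equating
this function with its tangent produces three terms, each of which is bounded
in one line. The argument recovers the theorem with its original hypotheses,
averaging weights, and constants, and it uses no Bregman divergences. It also
covers convex objectives without the regularization required by the original
analysis.
\end{abstract}

\section{Introduction}

Gradients of a learning objective can be expensive: each one may consume a
label, a physical experiment, or part of a privacy budget. Often a related loss
is available at almost no cost, built for instance from unlabelled data or a
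simulator. Such a proxy can have the wrong minimizer and still have nearly the
right curvature.

\citet{woodworth2023} showed how to exploit this. If the objective and the proxy
differ by a $\delta$-smooth function, their algorithm, \textsc{ProxyProx}, needs
about as many gradients of the objective as stochastic gradient descent would
need on a $\delta$-smooth problem. This holds even if the objective is not smooth
and the subproblems are solved only approximately.

Their proof expands the suboptimality into nine terms, made of squared
distances, inner products, and Bregman divergences, and then arranges for most
of them to cancel. Our aim is to show that this expansion is unnecessary. It is
enough to follow the value of the subproblem at the minimizer of the objective.

\subsection{The problem}

We wish to minimize a convex function $L:\R^d\to\R$ with the help of a proxy
$\F:\R^d\to\R$. Given an iterate $\w_k$, a stochastic gradient $\g_k$ of $L$ at
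$\w_k$, and a stepsize $\eta>0$, \textsc{ProxyProx} approximately minimizes
\begin{equation}\label{eq:subproblem}
\phi_k(\w) := L(\w_k)+\F(\w)-\F(\w_k)
+\inner{\g_k-\nabla\F(\w_k)}{\w-\w_k}+\frac{1}{2\eta}\nrm{\w-\w_k}^2 .
\end{equation}
This is the subproblem of \citet{woodworth2023} up to an additive constant, which
the algorithm never has to compute. We have chosen the constant so that
$\phi_k$ is a model of $L$ around $\w_k$:
\begin{equation}\label{eq:model}
\phi_k=\F+\frac{1}{2\eta}\nrm{\cdot}^2+\text{affine},
\qquad \phi_k(\w_k)=L(\w_k),
\qquad \nabla\phi_k(\w_k)=\g_k .
\end{equation}
The proof uses nothing about $\phi_k$ beyond these three properties.

\subsection{Our contributions}

In Section~\ref{sec:proof} we give a complete, self-contained proof of the main
theorem of \citet[Theorem~2.3]{woodworth2023}. It allows stochastic gradients,
inexact updates, a random initialization, and a non-differentiable objective.
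Changing one parameter in the proof gives Theorem~\ref{thm:convex}, a guarantee
for the unregularized algorithm on convex objectives. In
Section~\ref{sec:comparison} we identify which steps of the earlier argument are
eliminated and which are retained, and in Section~\ref{sec:future} we discuss
the limits of the approach.

\subsection{Background and related work}

The closest work is that of \citet{woodworth2023}, to whom the algorithm and
Theorem~\ref{thm:main} are due. Their analysis is built on the three-point
identity for Bregman divergences \citep{chen1993}. \citet{gaucher2026} adapt it,
with a modified Lyapunov function, to gradients with adversarial errors. For a
variance-reduced relative of the method, \citet{lin2023} work with the single
Bregman kernel $\frac{1}{2\eta}\nrm{\cdot}^2-(L-\F)$. A kernel of this type
appears earlier in the work of \citet{zhou2015}, who reduce exact, deterministic
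Bregman proximal gradient steps to Bregman proximal-point steps. This change of
kernel is the most economical existing route to Theorem~\ref{thm:main} that we
know of, so we also compare against it in Section~\ref{sec:comparison}.

Tracking the value of a model at a comparison point is an old idea. It underlies
estimate sequences \citep{nesterov2004}, the five-point property of
\citet{csiszar1984}, and the SUMMA condition of \citet{byrne2008}.
\citet{leger2023} derive sublinear and linear rates from the five-point property
for exact, deterministic alternating minimization. We borrow this viewpoint,
although our models are random, need not lie above the objective, and are not
minimized exactly. We also borrow two standard estimates: the quadratic bound on
the error of a model, which is basic to the first-order surrogates of
\citet{mairal2013}, and the use of the squared step length to absorb gradient
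noise \citep[see, e.g.,][]{lan2012}. No result from these papers is needed below.

\section{The algorithm and its analysis}

We first fix the setting, which is that of \citet{woodworth2023}, and then prove
the guarantee for Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{\textsc{ProxyProx} \citep{woodworth2023}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w_0\in\R^d$ and $\eta>0$
\FOR{$k=0,1,\dots,K-1$}
\STATE Draw a stochastic gradient $\g_k$ of $L$ at $\w_k$
\STATE Let $\w_{k+1}$ be an approximate minimizer of the function $\phi_k$ in
\eqref{eq:subproblem}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Setting and notation}

All norms are Euclidean. Let $\w^*$ minimize $L$, and write $L^*:=L(\w^*)$ and
$B^2:=\E\nrm{\w_0-\w^*}^2$. We call $L$ $\mu$-strongly convex if
\begin{equation}\label{eq:sc}
L(\vv)\ge L(\uu)+\inner{\nabla L(\uu)}{\vv-\uu}+\frac{\mu}{2}\nrm{\vv-\uu}^2
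\end{equation}
for all $\uu,\vv$ and every subgradient $\nabla L(\uu)$. Young's inequality with
parameter $t>0$ is
$|\inner{\uu}{\vv}|\le t\nrm{\uu}^2+\frac{1}{4t}\nrm{\vv}^2$.

\begin{assumption}\label{ass:similarity}
The difference $h:=L-\F$ has a $\delta$-Lipschitz gradient.
\end{assumption}

We use this only through Taylor's bound
$|h(\vv)-h(\uu)-\inner{\nabla h(\uu)}{\vv-\uu}|\le\frac{\delta}{2}\nrm{\vv-\uu}^2$.

\begin{assumption}\label{ass:noise}
The noise $\bxi_k:=\g_k-\nabla L(\w_k)$ satisfies $\E[\bxi_k\mid\w_k]=0$ and
$\E[\nrm{\bxi_k}^2\mid\w_k]\le\sigma^2$.
\end{assumption}

For non-differentiable $L$ we keep the original convention: $\nabla L(\w_k)$ is
the subgradient $\E[\g_k\mid\w_k]$, and
$\nabla\F(\w_k):=\nabla L(\w_k)-\nabla h(\w_k)$ is used wherever $\F$ is
differentiated at $\w_k$. No sample is drawn at the last iterate. There,
$\nabla L(\w_K)$ is the subgradient used in $\nabla\phi_{K-1}(\w_K)$, and for the
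analysis we define $\phi_K$ by \eqref{eq:subproblem} with $\g_K:=\nabla L(\w_K)$.

The iterates are understood to have finite second moments. This is implicit in
the original statement, and it makes every expectation below finite
(Appendix~\ref{app:integrability}). Finally, for $q>0$ we write
\begin{equation}\label{eq:average}
A_K:=\sum_{k=0}^{K-1}q^k,
\qquad
\bar\w_K:=\frac{1}{A_K}\sum_{k=0}^{K-1}q^k\,\w_{k+1}.
\end{equation}

\subsection{Convergence guarantees and proof}\label{sec:proof}

\begin{theorem}[\citealp{woodworth2023}]\label{thm:main}
Suppose that Assumptions~\ref{ass:similarity} and~\ref{ass:noise} hold, that $L$
is $\mu$-strongly convex with $\mu>0$, and that $\eta\le\frac{1}{4\delta}$.
Suppose also that every update satisfies
\begin{equation}\label{eq:criterion}
\E\nrm{\nabla\phi_k(\w_{k+1})}^2\le\frac{\mu}{4\eta}\E\nrm{\w_{k+1}-\w_k}^2+G^2 .
\end{equation}
Then the average \eqref{eq:average} with $q=1+\frac{2\eta\mu}{5}$ obeys
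\[
\E L(\bar\w_K)-L^*\le
\frac{5B^2}{8\eta}\Bigl(1+\frac{2\eta\mu}{5}\Bigr)^{1-K}
+2\eta\sigma^2+\frac{G^2}{\mu}.
\]
\end{theorem}

\begin{proof}
Put $a_k:=\E\phi_k(\w^*)-L^*$, $\ r_k:=\E\nrm{\w_k-\w^*}^2$, and
$s_k:=\E\nrm{\w_{k+1}-\w_k}^2$.

\medskip\noindent\emph{Subtract the objective from a subproblem.}
By \eqref{eq:model}, the function
$\phi_k-L=\frac{1}{2\eta}\nrm{\cdot}^2-h+\text{affine}$ has value $0$ and
gradient $\bxi_k$ at $\w_k$. Since $\frac{\delta}{2}\le\frac{1}{8\eta}$, Taylor's
bound gives, for all $\w$,
\begin{equation}\label{eq:taylor}
\frac{3}{8\eta}\nrm{\w-\w_k}^2
\le\phi_k(\w)-L(\w)-\inner{\bxi_k}{\w-\w_k}
\le\frac{5}{8\eta}\nrm{\w-\w_k}^2 .
\end{equation}
At $\w=\w^*$ the inner product has mean zero, so $0\le a_k\le\frac{5}{8\eta}r_k$.

\medskip\noindent\emph{Subtract a subproblem from the next.}
By \eqref{eq:model}, $\phi_{k+1}-\phi_k$ is affine, so it equals its tangent at
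$\w_{k+1}$:
\begin{equation}\label{eq:key}
\begin{aligned}
\phi_{k+1}(\w^*)-\phi_k(\w^*)
={}&L(\w_{k+1})-\phi_k(\w_{k+1}) &&\qquad(\bM)\\
&+\inner{\g_{k+1}}{\w^*-\w_{k+1}} &&\qquad(\bG)\\
&-\inner{\nabla\phi_k(\w_{k+1})}{\w^*-\w_{k+1}}. &&\qquad(\bR)
\end{aligned}
\end{equation}
We bound $\bM$ by \eqref{eq:taylor} and Young's inequality with $t=2\eta$; $\bG$
by unbiasedness and \eqref{eq:sc}; and $\bR$ by Young's inequality with
$t=1/\mu$ and \eqref{eq:criterion}:
\begin{alignat}{2}
\E[\bM]&\le\E\inner{\bxi_k}{\w_k-\w_{k+1}}-\frac{3s_k}{8\eta}
&&\le 2\eta\sigma^2-\frac{s_k}{4\eta},\label{eq:M}\\
\E[\bG]&=\E\inner{\nabla L(\w_{k+1})}{\w^*-\w_{k+1}}
&&\le L^*-\E L(\w_{k+1})-\frac{\mu}{2}r_{k+1},\label{eq:G}\\
\E[\bR]&\le\frac{1}{\mu}\E\nrm{\nabla\phi_k(\w_{k+1})}^2+\frac{\mu}{4}r_{k+1}
&&\le\frac{s_k}{4\eta}+\frac{G^2}{\mu}+\frac{\mu}{4}r_{k+1}.\label{eq:R}
\end{alignat}
Adding these and using
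$\frac{\mu}{4}r_{k+1}\ge\frac{2\eta\mu}{5}a_{k+1}=(q-1)a_{k+1}$ yields
\begin{equation}\label{eq:recursion}
\E L(\w_{k+1})-L^*\le a_k-q\,a_{k+1}+2\eta\sigma^2+\frac{G^2}{\mu}.
\end{equation}

\medskip\noindent\emph{Average.}
Multiply by $q^k/A_K$ and sum over $0\le k<K$. Since $L$ is convex,
\[
\E L(\bar\w_K)-L^*\le\frac{a_0-q^Ka_K}{A_K}+2\eta\sigma^2+\frac{G^2}{\mu}.
\]
The claim follows from $a_0\le\frac{5B^2}{8\eta}$, $a_K\ge0$, and
$A_K\ge q^{K-1}$.
\end{proof}

When $\mu=0$, the bound \eqref{eq:G} offers no negative multiple of $r_{k+1}$ to
offset the one produced by $\bR$. For this reason,
\citet[Theorem~2.4]{woodworth2023} treat convex objectives by adding a quadratic
regularizer to both losses. However, the averaging step works equally well with
$q<1$, so the regularizer can be omitted:

\begin{theorem}\label{thm:convex}
Suppose that Assumptions~\ref{ass:similarity} and~\ref{ass:noise} hold, that $L$
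is convex, and that $\eta\le\frac{1}{4\delta}$. Suppose also that every update
satisfies
\[
\E\nrm{\nabla\phi_k(\w_{k+1})}^2\le\frac{1}{4\eta^2K}\E\nrm{\w_{k+1}-\w_k}^2+G^2 .
\]
Then the average \eqref{eq:average} with $q=1-\frac{2}{3K}$ obeys
\[
\E L(\bar\w_K)-L^*\le\frac{15B^2}{16\eta K}+2\eta\sigma^2+\eta KG^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Under the same form of accuracy
criterion, the earlier guarantee for the regularized method with uniform
averaging has $9/8$ in place of $15/16$ and is otherwise identical.

\subsection{Comparison against earlier proofs}\label{sec:comparison}

The original proof also arrives at the recursion \eqref{eq:recursion}, and we
keep its two applications of Young's inequality and its final averaging. Three
other parts of that proof are no longer needed.

\paragraph{Deriving the one-step identity.}
\citet[Lemma~A.1]{woodworth2023} compute $\nabla\phi_k(\w_{k+1})$, solve for
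$\nabla L(\w_{k+1})$, and substitute the result into a Bregman expansion of $L$.
They then apply the three-point identity to $h$ and to the squared norm. The
kernel of \citet{zhou2015} and \citet{lin2023} merges the last two applications
into one, but one must still introduce the kernel, express the update through
it, and expand. Identity \eqref{eq:key} replaces this whole computation. Written
out in full it is equivalent to a three-point identity, but it never has to be
written out. In particular, the vector $\nabla\phi_k(\w_{k+1})$ passes
unexpanded from \eqref{eq:key} to the hypothesis \eqref{eq:criterion}.

\paragraph{Constructing a Lyapunov function.}
The Bregman arguments assemble a potential from a squared distance and the
Bregman divergence of $h$. Here the telescoping quantity is the subproblem
itself, evaluated at $\w^*$. Its mean excess $a_k$ coincides with the expected
potential of \citet{woodworth2023}, but we need no formula for it. The single
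estimate \eqref{eq:taylor} controls both $a_k$ and $\bM$, and it is the only
step in which $h$ or $\delta$ appears.

\paragraph{Recentering the noise.}
Both Bregman routes produce the term $\inner{\bxi_k}{\w_{k+1}-\w^*}$, whose
factors are correlated. It has to be split at $\w_k$ before it can be bounded.
No such term occurs in \eqref{eq:key}: there $\w^*-\w_{k+1}$ is paired with the
\emph{next} stochastic gradient $\g_{k+1}$, to which Assumption~\ref{ass:noise}
applies directly.

\section{Open problems and future directions}\label{sec:future}

The proof uses only the inequality ``$\le$'' in \eqref{eq:key}, and this holds
whenever $\phi_{k+1}-\phi_k$ is differentiable and concave. It would be
interesting to know how much more freely the proxy can change between
iterations, for example when it is refitted to the samples drawn so far. Our
argument also leaves aside the function value at the last iterate and the case
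of non-convex objectives, since it relies on convexity both in \eqref{eq:G} and
in the final averaging.

\appendix

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:main}. Relations
\eqref{eq:taylor}, \eqref{eq:key}, and \eqref{eq:M} are unchanged, and
\eqref{eq:G} holds with $\mu=0$. The lower bound in \eqref{eq:taylor} at $\w^*$
gives $r_{k+1}\le\frac{8\eta}{3}a_{k+1}$. Hence Young's inequality with
$t=\eta K$ yields
\[
\E[\bR]\le\eta K\,\E\nrm{\nabla\phi_k(\w_{k+1})}^2+\frac{r_{k+1}}{4\eta K}
\le\frac{s_k}{4\eta}+\eta KG^2+\frac{2}{3K}a_{k+1}.
\]
Adding the three bounds, we obtain
\[
\E L(\w_{k+1})-L^*\le a_k-q\,a_{k+1}+2\eta\sigma^2+\eta KG^2,
\qquad q=1-\frac{2}{3K}>0 .
\]
Multiplying by $q^k/A_K$ and summing as before,
\[
\E L(\bar\w_K)-L^*\le\frac{5B^2}{8\eta A_K}+2\eta\sigma^2+\eta KG^2 .
\]
Finally, Bernoulli's inequality gives
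$A_K\ge\sum_{k=0}^{K-1}\bigl(1-\frac{2k}{3K}\bigr)=K-\frac{K-1}{3}\ge\frac{2K}{3}$.
\end{proof}

\section{Finiteness of the expectations}\label{app:integrability}

The iterates have finite second moments exactly when $B^2$ and all the $s_k$ are
finite. This is the only meaningful reading of the theorems: if $B^2=\infty$ the
conclusion is empty, and if $s_k=\infty$ the accuracy criterion imposes nothing
on the $k$th update.

Given finite second moments, \eqref{eq:taylor} and Assumption~\ref{ass:noise}
show that $\phi_k(\w^*)$ and $\bM$ are integrable. The accuracy criterion and the
Cauchy--Schwarz inequality show that $\bR$ is integrable, and then so is $\bG$,
by \eqref{eq:key}. Lastly, convexity gives
\[
0\le L(\w_{k+1})-L^*\le\inner{\nabla L(\w_{k+1})}{\w_{k+1}-\w^*}
=\inner{\bxi_{k+1}}{\w^*-\w_{k+1}}-\bG,
\]
so the remaining quantities in \eqref{eq:G} are integrable as well.

\end{document}
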